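\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Df}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Elementary proofs of the limit theorems for\\ the covariate-adjusted functional urn design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strong consistency theorem of Aletti, Ghiglietti and Rosenberger for covariate-adjusted response-adaptive designs driven by a balanced functional urn. Up to a vanishing error, the urn proportion is a strict contraction of its own running average, and therefore converges. The covariate space is arbitrary. The generating matrices must converge in conditional mean to a positive (or just irreducible) limit, but neither a rate nor diagonalizability is needed. For finitely many strata and known response distributions, under spectral conditions and regularity of the estimators and of recruitment, we also derive the two joint central limit theorems for the design from the martingale central limit theorem. In the covariate-adjusted one we assume that the overall allocation proportion converges to its target, and we show by an example that this cannot be omitted.
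\end{abstract}

\noindent\textit{MSC:} 60F15, 60F05, 62L05, 62L20.\\
\textit{Keywords:} Ces\`aro mean, clinical trials, contraction, martingale, randomization, urn model.

\section{Introduction}

\subsection{CARA designs}
In a covariate-adjusted response-adaptive (CARA) trial, the chance that a patient receives a treatment is determined by that patient's covariates together with the record of the earlier patients. The data are dependent, and inference rests on limit theorems for the allocations and the estimators. A general theory for designs of biased coin type was developed in~\cite{ZHCC}.

Aletti, Ghiglietti and Rosenberger~\cite{AGR}, building on~\cite{ZHC}, introduced a design with one urn for each covariate profile, in which every response updates every urn. Their basic result~\cite[Theorem 3.1]{AGR} is that the design almost surely attains its target allocation, even when the response distributions are estimated nonparametrically. For finitely many profiles they add two joint central limit theorems (CLTs).

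\subsection{Urn models}
Strong laws for generalized P\'olya urns have been proved by embedding in a branching process~\cite{AK}, by martingales combined with matrix analysis~\cite{Gouet,BH}, and by stochastic approximation~\cite{LP,Z16,GM,Z22}. The last three papers cover unbalanced and unbounded replacements, which we do not consider. The argument of~\cite{LP} is short, but it invokes the convergence theorem of the ODE method and the location of the spectrum. A recent supermartingale argument~\cite{NP} gives rates for deterministic replacements under a condition on a quadratic form.

The consistency proof in~\cite{AGR} diagonalizes the limiting generating matrix at each profile. It applies the almost supermartingale theorem to an integrated squared error, and identifies the limit by a second recursion on sets of profiles with a uniform spectral gap. The CLTs are deduced there from the CLT for stochastic approximation.

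\subsection{Aim and organization of the paper}
Our main aim is to prove~\cite[Theorem 3.1]{AGR} in full without these tools. Let $Z_n$ be the urn proportion at a fixed profile, $H$ the limiting generating matrix and $v=Hv$ the target. The law of large numbers for bounded martingale differences gives
\[
Z_n-v=\frac1n\sum_{k=0}^{n-1}H(Z_k-v)+o(1).
\]
The stochastic matrix $H$ is positive, so it shrinks $\ell^1$ distances between probability vectors by a factor $\kappa<1$. Thus $L=\limsup_n|Z_n-v|$ satisfies $L\le\kappa L$, and $L=0$. Fubini's theorem then takes care of the covariate space.

The ingredients are classical. The contraction estimate is that of Markov, Doeblin and Dobrushin (see~\cite{Seneta}), and the last step is a vector form of the easy case of Mercer's theorem on Ces\`aro means (see~\cite{Hardy}). Martingale proofs of urn strong laws were given by Gouet~\cite{Gouet89,Gouet}, and contraction conditions for processes driven by their own empirical measure appear in~\cite{DM,SY}. Our observation is that these facts suffice for the functional urn.

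We also prove the two CLTs without quoting stochastic approximation theory. Multiplying each error by its own sample size removes the random step sizes, and a single first moment estimate reduces the problem to the martingale CLT. Two hypotheses of these theorems have to be made precise (Remark~\ref{rem:reading}). Moreover, the covariate-adjusted CLT~\cite[Theorem 3.3]{AGR} includes an almost sure limit that can fail under its hypotheses. We prove that all its other conclusions hold whenever that limit does.

Section~\ref{sec:model} recalls the design and Section~\ref{sec:results} states the results. Section~\ref{sec:recruit} gives a sufficient condition for the limit just mentioned, and an example in which it fails. Section~\ref{sec:concl} concludes. Covariance formulas are listed in Appendix~\ref{app:expr}, and the proofs are in Appendix~\ref{app:proofs}. The consistency proof, in Appendix~\ref{app:first}, can be read directly after Section~\ref{sec:first}.

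\section{The functional urn model}\label{sec:model}

\subsection{Notation}
There are $d\ge2$ treatments, represented by the vertices $e_1,\dots,e_d$ of the simplex $\Sx$ of probability vectors. We write $\one$ for the vector of ones, $w(x)=\one^\top x$, and $|\cdot|$ for the $\ell^1$ norm and its operator norm. For $z\in\Sx$, let $J_1(z),\dots,J_d(z)$ be the consecutive subintervals of $(0,1]$ of lengths $z^1,\dots,z^d$.

Covariate profiles lie in a measurable space $\tau$ with measurable points. At profile $t$, the response to treatment $j$ has law $\pi_t^j$ and quantile function $Q_t^j$. Patient $n$ has profile $T_n$, treatment $\bar X_n\in\{e_1,\dots,e_d\}$ and response $\bar\xi_n$. These data for the first $n$ patients generate $\F_n$. We put $\G_n=\sigma(\F_{n-1},T_n,\bar X_n)$ and denote by $\mu_{n-1}$ the law of $T_n$ given $\F_{n-1}$. The allocation counts are
\[
N_n=\sum_{k=1}^n\bar X_k,\qquad N_{t,n}=\sum_{k=1}^n\bar X_k\ind_{\{T_k=t\}}.
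\]
Random functions on $\tau$ are understood to be jointly measurable in $(t,\omega)$.

\subsection{The model}
The following construction is that of~\cite{AGR}. Urn $t$ has composition $Y_n(t)$, with $Y_0(t)=\one$, and proportion $Z_n(t)=Y_n(t)/w(Y_n(t))$. Let $U_n,V_n$ be independent uniform variables on $(0,1)$, independent of $(\F_{n-1},T_n)$. Set $\breve X_n(t)=e_j$ if $U_n\in J_j(Z_{n-1}(t))$. Patient $n$ receives $\bar X_n=\breve X_n(T_n)$, and on $\{\bar X_n=e_j\}$ the response is $\bar\xi_n=Q^j_{T_n}(V_n)$.

Given reinforcement functions $u_t^{ij}$, define
\[
X_n(t)=\E[\breve X_n(t)\mid\G_n],\qquad
\breve D_n^{ij}(t)=u_t^{ij}(Q_t^j(V_n)),\qquad
D_n^*(t)=\E[\breve D_n(t)\mid T_n,\bar X_n,\bar\xi_n].
\]
The replacement matrix $D_n(t)$ is computed like $D_n^*(t)$, with $\F_{n-1}$-measurable estimates in place of the reinforcement and quantile functions. The urns evolve by
\begin{equation}\label{eq:urn}
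Y_n(t)=Y_{n-1}(t)+D_n(t)X_n(t),\qquad t\in\tau.
\end{equation}
The generating matrix is $H_n(t)=\E[D_n(t)\mid\G_n]$, and the limiting generating matrix is $H(t)=\E[\breve D_1(t)]$. By construction $X_n(t)\in\Sx$, and
\begin{equation}\label{eq:means}
\E[X_n(t)\mid\F_{n-1}]=Z_{n-1}(t),\qquad
\E[\bar X_n\mid\F_{n-1},T_n]=Z_{n-1}(T_n).
\end{equation}

\section{Assumptions and main results}\label{sec:results}

Assumptions and theorems carry the same numbers as their counterparts in~\cite{AGR}.

\subsection{First-order asymptotic properties}\label{sec:first}

\subsubsection{Assumptions}
For each $t\in\tau$ we require the following.
\begin{itemize}
\item[(A1)] \textbf{Balance and positivity.} The matrices $\breve D_n(t)$ and $D_n(t)$ are nonnegative with unit column sums, and all entries of $H(t)$ are positive.
\item[(A2)] \textbf{Convergence of the generating matrices.} $\E[\,|H_n(t)-H(t)|\mid\F_{n-1}]\to0$ a.s.
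\end{itemize}

\begin{rem}
The column sums are normalized to one in~\cite{AGR} as well. There it is assumed that $u_t^{ij}>0$, which makes $H(t)$ positive. It is also assumed that $H(t)$ is diagonalizable and that (A2) holds at a rate $O(n^{-\alpha})$, with $\alpha>0$ independent of $t$. We use neither of these two conditions.
\end{rem}

\subsubsection{First-order asymptotic results}

\begin{theo}\label{thm:first}
Under (A1) and (A2), each $H(t)$ has a unique fixed point $v(t)\in\Sx$. Its entries are positive, and the following statements hold.
\begin{itemize}
\item[(a)] For each $t\in\tau$, $Z_n(t)\to v(t)$ a.s. For each probability measure $\nu$ on $\tau$,
\[
\int_\tau|Z_n(t)-v(t)|\,\nu(dt)\to0\quad\text{a.s.}
\]
\item[(b)] If $\sum_n\mu_n(\{t\})=\infty$ a.s., then $N_{t,n}/w(N_{t,n})\to v(t)$ a.s.
\item[(c)] If $\mu$ is a probability measure on $\tau$ and $\int_\tau|\mu_n-\mu|(dt)\to0$ a.s., then
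$N_n/n\to\int_\tau v(t)\,\mu(dt)$ a.s.
\end{itemize}
\end{theo}

\begin{rem}\label{rem:irred}
The theorem remains true if $H(t)$ is only irreducible. The few additional lines are given at the end of Appendix~\ref{app:first}.
\end{rem}

\subsection{Second-order asymptotic properties}

\subsubsection{Assumptions}
To treat both approaches to estimation together, we divide the pairs $(t,j)$ of a profile and a treatment into \emph{cells}. In the \emph{stratified} approach each pair is a cell. In the \emph{adjusted} approach the cells are the sets $\tau\times\{j\}$. Let $I_{c,n}$ indicate that patient $n$ falls in cell $c$, and let $N_{c,n}=\sum_{k\le n}I_{c,k}$. Cell $c$ has a parameter vector $\theta_c$ and an adapted estimator $\hat\theta_{c,n}$. These are stacked into $\theta$ and $\hat\theta_n$, which are called $\beta$ and $\hat\beta_n$ in the adjusted approach of~\cite{AGR}.

\begin{itemize}
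\item[(A3)] \textbf{Finitely many profiles.} $\tau=\{1,\dots,K\}$.
\item[(A4)] \textbf{Known response distributions.} $D_n=D_n^*$, so that $H_n=H$.
\item[(A5)] \textbf{Spectrum.} Every eigenvalue of $H(t)$ other than $1$ has real part less than $1/2$.
\item[(A6)] \textbf{Estimators.} For each cell $c$, $\hat\theta_{c,n}\to\theta_c$ a.s. and, from some time $n_0$ on,
\begin{equation}\label{eq:est}
\hat\theta_{c,n}-\hat\theta_{c,n-1}
=-\frac{I_{c,n}}{N_{c,n}}\bigl(f_c(\hat\theta_{c,n-1})-\Delta M_{c,n}-R_{c,n}\bigr),
\end{equation}
with $0/0=0$. Here $\Delta M_{c,n}$ and $R_{c,n}$ are $\F_n$-measurable, and:
\begin{itemize}
\item[(i)] $f_c(\theta_c)=0$, the derivative $\Df f_c(\theta_c)$ exists, and all its eigenvalues have real part greater than $1/2$;
\item[(ii)] $\E[I_{c,n}\Delta M_{c,n}\mid\G_n]=0$, and $\sup_n\E[|\Delta M_{c,n}|^{2+\delta}\mid\F_{n-1}]<\infty$ a.s.\ for some $\delta>0$;
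\item[(iii)] for $(t,j)\in c$, the law of $(\bar\xi_n,\Delta M_{c,n})$ given $\F_{n-1}$, $T_n=t$ and $\bar X_n=e_j$ converges weakly, a.s., to a nonrandom law $\mathcal K(t,j)$;
\item[(iv)] $n\E|R_{c,n}|^2\to0$.
\end{itemize}
\item[(A7a)] \textbf{Recruitment, stratified approach.} For $n\ge n_0$,
$\mu_n(t)=f_{\mu,t}(N_{t,n}/w(N_{t,n}),\hat\theta_n)$, where $f_{\mu,t}$ is continuous and bounded below by a positive constant. (While $N_{t,n}=0$, the ratio is any fixed point of $\Sx$ chosen in advance.)
\item[(A7b)] \textbf{Recruitment, adjusted approach.} For $n\ge n_0$,
$\mu_n(t)=f_{\mu,t}(N_n/n,\hat\theta_n)$, where the $f_{\mu,t}$ are differentiable, nonnegative and sum to one. The map
\[
F(x)=\sum_{s\in\tau}f_{\mu,s}(x,\theta)\,v(s)
\]
has a fixed point $x_0\in\Sx$, and all eigenvalues of $\Df F(x_0)$ have real part less than $1/2$.
\end{itemize}

\begin{rem}\label{rem:reading}
Assumption (A6) makes two points of~\cite{AGR} precise. First, the bound in (i) is printed there for the eigenvalue of largest real part. The proofs there use it for all eigenvalues, and otherwise the integral~\eqref{eq:Sigma} below may diverge. Second, $\Delta M_{c,n}$ is assumed there to converge stably. We read this as convergence jointly with the response, as in (iii), since the limiting covariance in~\cite{AGR} is defined through that joint law.
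\end{rem}

\subsubsection{Second-order asymptotic results}
Each theorem below specifies the limit $\mu$ of $\mu_n$. The covariance is expressed through a limiting patient $(T,\bar X,\bar\xi,\Delta M)$. The event $\{T=t,\bar X=e_j\}$ has probability $\mu(t)v^j(t)$, and given this event $(\bar\xi,\Delta M)$ has law $\mathcal K(t,j)$. Let $I_c$ indicate that this patient falls in $c$, and put $q_c=\E I_c$.

The matrix $D_n^*(t)$ is a fixed function of $(T_n,\bar X_n,\bar\xi_n)$. Let $D(t)$ be its value at $(T,\bar X,\bar\xi)$, and let $X(t)=g(t,T,\bar X)$, where
\begin{equation}\label{eq:g}
g^k(t,s,e_j)=\frac{\operatorname{length}\bigl(J_k(v(t))\cap J_j(v(s))\bigr)}{v^j(s)}.
\end{equation}
Define the stacked vectors and block-diagonal matrices
\begin{align*}
\eta_Z&=\bigl(D(t)X(t)-v(t)\bigr)_t, & A_{ZZ}&=\diag\bigl(I-H(t)+v(t)\one^\top\bigr)_t,\\
\eta_\theta&=\bigl(I_c\,\Delta M/q_c\bigr)_c, & A_{\theta\theta}&=\diag\bigl(\Df f_c(\theta_c)\bigr)_c,
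\end{align*}
and write
\begin{equation}\label{eq:Sigma}
\Sigma(A,\Gamma)=\int_0^\infty e^{u(I/2-A)}\,\Gamma\,e^{u(I/2-A^\top)}\,du.
\end{equation}

\begin{theo}\label{thm:strat}
In the stratified approach, assume (A1)--(A6) and (A7a). Put
\[
W_n=\bigl((Z_n(t))_t,\ (N_{t,n}/w(N_{t,n}))_t,\ \hat\theta_n\bigr),\qquad
W=\bigl((v(t))_t,\ (v(t))_t,\ \theta\bigr).
\]
Then $\mu_n(t)\to\mu(t):=f_{\mu,t}(v(t),\theta)$ and $W_n\to W$ a.s., and $\sqrt n(W_n-W)$ converges in law to $\mathcal N(0,\Sigma(A,\Gamma))$. Here $\Gamma$ is the covariance matrix of $\eta=(\eta_Z,\eta_N,\eta_\theta)$, and
\[
\eta_N=\Bigl(\frac{\ind_{\{T=t\}}}{\mu(t)}(\bar X-v(t))\Bigr)_t,\qquad
A=\begin{pmatrix}A_{ZZ}&0&0\\-I&I&0\\0&0&A_{\theta\theta}\end{pmatrix}.
\]
\end{theo}

\begin{theo}\label{thm:adj}
In the adjusted approach, assume (A1)--(A6), (A7b) and
\begin{equation}\label{eq:extra}
N_n/n\to x_0\quad\text{a.s.}
\end{equation}
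Put $W_n=((Z_n(t))_t,N_n/n,\hat\theta_n)$ and $W=((v(t))_t,x_0,\theta)$.
Then $\mu_n(t)\to\mu(t):=f_{\mu,t}(x_0,\theta)$ and $W_n\to W$ a.s., and $\sqrt n(W_n-W)$ converges in law to $\mathcal N(0,\Sigma(A,\Gamma))$. Here $\Gamma$ is the covariance matrix of $\eta=(\eta_Z,\eta_N,\eta_\theta)$, and
\[
\eta_N=\bar X-x_0,\qquad
A=\begin{pmatrix}A_{ZZ}&0&0\\A_{NZ}&I-\Df F(x_0)&A_{N\theta}\\0&0&A_{\theta\theta}\end{pmatrix},
\]
with $A_{NZ}=-(\mu(1)I,\dots,\mu(K)I)$ and $A_{N\theta}=-\sum_sv(s)\,\Df_\theta f_{\mu,s}(x_0,\theta)^\top$.
\end{theo}

\begin{rem}
In~\cite[Theorem 3.3]{AGR}, the limit~\eqref{eq:extra} is one of the conclusions. Section~\ref{sec:counter} shows that it does not follow from the hypotheses. Being a conclusion, it is the weakest additional assumption under which that statement holds.
\end{rem}

\section{Application to adaptive recruitment}\label{sec:recruit}

In this section we examine~\eqref{eq:extra} under the other assumptions of Theorem~\ref{thm:adj}.

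\subsection{Convergence to the target}
Suppose that $|F(x)-x_0|\le\kappa|x-x_0|$ on $\Sx$ for some $\kappa<1$. This holds with $\kappa=0$ if recruitment does not depend on $N_n$, in particular for i.i.d.\ covariates. By Theorem~\ref{thm:first}(a), consistency of $\hat\theta_n$ and uniform continuity on compact sets, $\E[\bar X_{n+1}\mid\F_n]=F(N_n/n)+o(1)$ a.s. Lemma~\ref{lem:lln} then gives
\[
\frac{N_n}n-x_0=\frac1n\sum_{k=1}^{n-1}\bigl(F(N_k/k)-x_0\bigr)+o(1)\quad\text{a.s.}
\]
So $L=\limsup_n|N_n/n-x_0|$ satisfies $L\le\kappa L$, and~\eqref{eq:extra} follows.

\subsection{A counterexample}\label{sec:counter}
We show that~\eqref{eq:extra} can fail even if $x_0$ is the only fixed point of $F$. The mechanism, a cycling mean dynamics, is familiar in stochastic approximation (see~\cite{Benaim}).

Take $d=K=3$, standard normal responses, sample means as estimators, and constant reinforcements $u_t^{ij}=v^i(t)$, where $v(t)=(\one+e_t)/4$. Then $D_n(t)=H(t)=v(t)\one^\top$ is positive and diagonalizable, and $Y_n(t)=\one+nv(t)$. Thus $Z_n(t)=v(t)+O(1/n)$, each treatment always has probability at least $1/4$, and (A1)--(A6) hold.

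Identify the Euclidean plane containing $\Sx$ with $\mathbb C$, with origin $x_0=\one/3$ and modulus $\|\cdot\|$. Choose a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[2a,4a]$ and to $0$ outside $[a,5a]$, and put
\[
F(z)=(1+\mathrm i)\,\psi(\|z\|)\,z.
\]
For small $a>0$ the values of $F$ lie in the triangle with vertices $v(1),v(2),v(3)$. Let the $f_{\mu,s}$ be the barycentric coordinates of $F$. The origin is the only fixed point, and $F$ is constant near it, so (A7b) holds.

For $z_n=N_n/n$ we have, with nonrandom implied constants,
\[
\|z_n\|^2-\|z_{n-1}\|^2=\frac2n\langle z_{n-1},\bar X_n-z_{n-1}\rangle+O(n^{-2}).
\]
If $2a\le\|z_{n-1}\|\le4a$, then $\E[\bar X_n-z_{n-1}\mid\F_{n-1}]=\mathrm i z_{n-1}+O(1/n)$. The increment above is then $O(1/n)$ with conditional mean $O(n^{-2})$. From time $m$ until the exit from this annulus, $\|z_n\|^2$ therefore has total drift $O(1/m)$ and a martingale part of variance $O(1/m)$.

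By Doob's inequality, given $5a/2\le\|z_m\|\le7a/2$, the probability of ever leaving the annulus is $O(1/m)$. For large $m$ the conditioning event has positive probability, since every finite sequence of allocations does. Hence $N_n/n$ stays away from $x_0$ with positive probability.

\section{Conclusions}\label{sec:concl}

Consistency of the functional urn design follows from the martingale law of large numbers and one contraction inequality. The dependence between urns plays no part in it, and no uniformity over the covariate space is required. That dependence enters the second-order theory only through the covariance matrix of one limiting increment. When recruitment reacts to the overall allocation, local stability of a unique target does not ensure convergence to it, but a global contraction condition does.

\appendix

\section{Analytic expressions}\label{app:expr}

We expand $\Gamma$ to show that it is the matrix given in~\cite{AGR}. The limiting patient satisfies
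\[
\E[D(t)\mid T,\bar X]=H(t),\qquad \E[X(t)\mid T]=v(t),\qquad \E[I_c\Delta M\mid T,\bar X]=0.
\]
These follow from (A4), from~\eqref{eq:g}, and from (A6)(ii)--(iii) with uniform integrability, respectively. Hence $\eta$ is centered, $\Gamma_{N\theta}=0$, and in both approaches
\begin{gather*}
\Gamma_{ZZ}^{ts}=\E[D(t)X(t)X(s)^\top D(s)^\top]-v(t)v(s)^\top,\qquad
\Gamma_{Z\theta}^{tc}=\E[D(t)X(t)\Delta M^\top\mid I_c=1],\\
\Gamma_{\theta\theta}=\diag\bigl(q_c^{-1}\E[\Delta M\Delta M^\top\mid I_c=1]\bigr)_c.
\end{gather*}
Let $G(t,s)$ have columns $g(t,s,e_j)$, so that $\E[X(t)\bar X^\top\mid T=s]=G(t,s)\diag v(s)$. In the stratified approach $q_c=\mu(t)v^j(t)$, and
\[
\Gamma_{NN}=\diag\Bigl(\frac{\diag v(t)-v(t)v(t)^\top}{\mu(t)}\Bigr)_t,\qquad
\Gamma_{ZN}^{ts}=H(t)G(t,s)\diag v(s)-v(t)v(s)^\top.
\]
In the adjusted approach $x_0=\E v(T)$, $q_c=x_0^j$, and
\[
\Gamma_{NN}=\diag x_0-x_0x_0^\top,\qquad
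\Gamma_{ZN}^{t}=H(t)\E[G(t,T)\diag v(T)]-v(t)x_0^\top.
\]

\section{Proofs}\label{app:proofs}

\subsection{Proof of the first-order asymptotic results}\label{app:first}

We use one probabilistic fact, a form of L\'evy's extension of the Borel--Cantelli lemma (see~\cite{DF}). It is applied to vectors coordinatewise, with $p_n=1$ unless we say otherwise.

\begin{lem}\label{lem:lln}
Let $\zeta_n\in[0,1]$ be $\F_n$-measurable, and let $p_n$ be $\F_{n-1}$-measurable with $\E[\zeta_n\mid\F_{n-1}]\le p_n\le1$. If $s_n=1+\sum_{k=1}^np_k\to\infty$ a.s., then
\[
\sum_{k=1}^n\zeta_k=\sum_{k=1}^n\E[\zeta_k\mid\F_{k-1}]+o(s_n)\quad\text{a.s.}
\]
\end{lem}

\begin{proof}
The martingale $\sum_{k\le n}(\zeta_k-\E[\zeta_k\mid\F_{k-1}])/s_k$ has second moment at most
$\E\sum_kp_k/s_k^2\le\E\sum_k(1/s_{k-1}-1/s_k)\le1$. It therefore converges a.s., and Kronecker's lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
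Fix $t$ and omit it from the notation. Let $\epsilon>0$ be the smallest entry of $H$. The matrix $H-\epsilon\one\one^\top$ is nonnegative with column sums $\kappa=1-d\epsilon<1$, so
\begin{equation}\label{eq:contr}
|Hx|=|(H-\epsilon\one\one^\top)x|\le\kappa|x|\qquad\text{whenever }w(x)=0.
\end{equation}
Thus $H$ is a contraction of $\Sx$. It has a unique fixed point $v$, and $v=Hv\ge\epsilon\one$.

(a) Since $X_n$ is $\G_n$-measurable, (A2) and~\eqref{eq:means} give
\[
\E[D_nX_n\mid\F_{n-1}]=\E[H_nX_n\mid\F_{n-1}]=HZ_{n-1}+o(1)\quad\text{a.s.}
\]
By (A1), $D_kX_k\in\Sx$, so $(n+d)Z_n=\one+\sum_{k\le n}D_kX_k$. Lemma~\ref{lem:lln} yields
\begin{equation}\label{eq:ces}
Z_n-v=\frac1n\sum_{k=0}^{n-1}H(Z_k-v)+o(1)\quad\text{a.s.}
\end{equation}
Let $L=\limsup_n|Z_n-v|\le2$. Averaging does not increase an upper limit, so~\eqref{eq:contr} and~\eqref{eq:ces} give $L\le\kappa L$. Hence $L=0$ a.s.

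This holds for every $t$. By Fubini's theorem, almost surely $Z_n(t)\to v(t)$ for $\nu$-almost every $t$, and bounded convergence gives $\int|Z_n-v|\,d\nu\to0$.

(b) Take $p_n=\mu_{n-1}(\{t\})$. By~\eqref{eq:means} and (a),
\[
\E[\bar X_n\ind_{\{T_n=t\}}\mid\F_{n-1}]=p_nZ_{n-1}(t)=p_n(v(t)+o(1)).
\]
Lemma~\ref{lem:lln} gives $N_{t,n}/s_n\to v(t)$ a.s., and so $w(N_{t,n})/s_n\to1$. The claim follows on dividing.

(c) By~\eqref{eq:means}, $\E[\bar X_{n+1}\mid\F_n]=\int Z_n\,d\mu_n$. The distance of this vector from $\int v\,d\mu$ is at most
$\int|\mu_n-\mu|(dt)+\int|Z_n-v|\,d\mu$, which tends to zero a.s.\ by hypothesis and (a). Lemma~\ref{lem:lln} completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:irred}]
If $H$ is irreducible and $P=(I+H)/2$, then $P^{d-1}$ is positive. So $P^{d-1}$ satisfies~\eqref{eq:contr} with some $\kappa<1$ and has a unique fixed point $v\in\Sx$, which is positive. It also fixes $Hv$ and every fixed point of $H$, so $v$ is the unique fixed point of $H$ in $\Sx$.

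Relation~\eqref{eq:ces} did not use positivity. With $x_n=n^{-1}\sum_{k<n}(Z_k-v)$ it reads $(n+1)x_{n+1}-nx_n=Hx_n+o(1)$, that is,
\[
(n+1)n\,x_{n+1}-n(n-1)x_n=2nPx_n+o(n).
\]
Summing gives $x_{n+1}=\sum_{k=1}^n\frac{2k}{n(n+1)}Px_k+o(1)$, again an average. Therefore $L_r=\limsup_n|P^rx_n|$ satisfies $L_0\le L_1\le\dots\le L_{d-1}\le\kappa L_0$. Hence $x_n\to0$, and $Z_n\to v$ by~\eqref{eq:ces}. The rest of the proof is unchanged.
\end{proof}

\subsection{Proof of the second-order asymptotic results}

We use the martingale CLT in the following form (\cite[Corollary 3.1]{HH} and the Cram\'er--Wold device). For each $n$, let $\chi_{n,1},\dots,\chi_{n,n}$ be square-integrable martingale differences for $(\F_k)$. Suppose that, in probability,
\[
\sum_k\E[\chi_{n,k}\chi_{n,k}^\top\mid\F_{k-1}]\to\Sigma,\qquad
\sum_k\E[|\chi_{n,k}|^{2+\delta}\mid\F_{k-1}]\to0,
\]
with $\Sigma$ nonrandom and $\delta>0$. Then $\sum_k\chi_{n,k}$ converges in law to $\mathcal N(0,\Sigma)$.

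The next lemma is a version of a classical result (see~\cite{Fabian} and~\cite[Theorem 2.3]{Z16}). Localization and comparison with a weighted martingale are the customary route to it. We give a full proof, in which all remainders are controlled by one first moment inequality.

\begin{lem}\label{lem:clt}
Let $y_n,\eta_n$ be adapted random vectors, and let $B$ be a real matrix whose eigenvalues have real part less than $1/2$. Suppose that, almost surely:
\begin{itemize}
\item[(i)] $|y_n-y_{n-1}-\eta_n|\le R_n$ for large $n$, where $R_n\ge0$ and $\E R_n=o(n^{-1/2})$;
\item[(ii)] $\E[\eta_n\mid\F_{n-1}]=By_{n-1}/n+o(|y_{n-1}|/n)$;
\item[(iii)] $\sup_n\E[|\eta_n|^{2+\delta}\mid\F_{n-1}]<\infty$ for a fixed $\delta>0$, and $\Gamma_n:=\Cov(\eta_n\mid\F_{n-1})$ converges to a nonrandom $\Gamma$.
\end{itemize}
Then $y_n/\sqrt n$ converges in law to $\mathcal N(0,\Sigma(I-B,\Gamma))$.
\end{lem}

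\begin{proof}
Write $s^B=e^{B\log s}$, and let $C$ denote nonrandom constants. Choose $b\in(0,1/2)$ with $|s^B|\le Cs^b$ for $s\ge1$, and decrease $\delta$ so that $b(2+\delta)<1$. We may take $y_0=0$ and all $\E R_n$ finite. Set
\[
\zeta_n=(\eta_n-\E[\eta_n\mid\F_{n-1}])\,\ind_{\{\tr\Gamma_n\le1+\tr\Gamma\}},\qquad
m_n=\sum_{k=1}^n(n/k)^B\zeta_k.
\]
The indicator is $\F_{n-1}$-measurable and a.s.\ equals one for large $n$. The $\zeta_k$ are martingale differences with bounded second moments, so $\E|m_n|^2\le C\sum_{k\le n}(n/k)^{2b}\le Cn$.

Consider $\chi_{n,k}=n^{-1/2}(n/k)^B\zeta_k$. The conditional moments of order $2+\delta$ sum to $O(n^{-\delta/2})$ a.s. The conditional covariances form a Riemann sum dominated by $Cs^{-2b}$, which converges a.s.\ to
\[
\int_0^1s^{-B}\,\Gamma\,(s^{-B})^\top ds=\Sigma(I-B,\Gamma),
\]
as one sees by substituting $s=e^{-u}$. Thus $m_n/\sqrt n$ has the asserted limit.

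It remains to compare $y_n$ with $m_n$. Put $\rho_1=y_1-\zeta_1$ and $\rho_n=y_n-(\frac n{n-1})^By_{n-1}-\zeta_n$ for $n\ge2$. Telescoping gives
\begin{equation}\label{eq:tele}
y_n-m_n=\sum_{k=1}^n(n/k)^B\rho_k.
\end{equation}
Since $(\frac n{n-1})^B=I+B/n+O(n^{-2})$, conditions (i) and (ii) show that, for all $n\ge1$,
\[
|\rho_n|\le\epsilon_n(1+|y_{n-1}|)/n+R_n,
\]
with finite random variables $\epsilon_n\to0$ a.s. By Egorov's theorem, the $\epsilon_n$ are dominated by a nonrandom null sequence on an event $\Omega_0$ of probability arbitrarily close to one.

Let $a_n=n^{-1/2}\E[|y_n-m_n|\ind_{\Omega_0}]$ and $a_0=0$. Then $\E[|y_{k-1}|\ind_{\Omega_0}]\le(C+a_{k-1})\sqrt k$, so
$\E[|\rho_k|\ind_{\Omega_0}]\le\gamma_kk^{-1/2}(1+a_{k-1})$ with constants $\gamma_k\to0$. By~\eqref{eq:tele} and $b<1/2$,
\[
a_n\le\gamma_n'\Bigl(1+\max_{k<n}a_k\Bigr),\qquad
\gamma_n'=Cn^{b-1/2}\sum_{k=1}^n\gamma_kk^{-b-1/2}\to0.
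\]
Each $a_n$ is finite by induction, and $a_n\le\max(1,a_0,\dots,a_{n-1})$ once $\gamma_n'\le1/2$. So $(a_n)$ is bounded, and the same inequality gives $a_n\to0$. Hence $(y_n-m_n)/\sqrt n\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:strat} and~\ref{thm:adj}]
\emph{Almost sure limits.} Theorem~\ref{thm:first}(a) and (A6) give the convergence of $Z_n$ and $\hat\theta_n$. The allocation proportions converge by Theorem~\ref{thm:first}(b) under (A7a), and by~\eqref{eq:extra} under (A7b). So $W_n\to W$, and $\mu_n\to\mu$ by continuity. Consequently
\begin{equation}\label{eq:cell}
\P(T_n=t,\bar X_n=e_j\mid\F_{n-1})=\mu_{n-1}(t)Z_{n-1}^j(t)\to\mu(t)v^j(t).
\end{equation}
By Lemma~\ref{lem:lln}, $N_{c,n}/n\to q_c>0$ and $w(N_{t,n})/n\to\mu(t)$. The last limit is positive under (A7a).

\emph{Rescaling.} We multiply each block of $W_n-W$ by its normalized sample size. With $h_{c,n}=\hat\theta_{c,n-1}-\theta_c-f_c(\hat\theta_{c,n-1})$, define $y_n$ and $\eta_n$ for $n>n_0$ by the following table, and let them be zero earlier.
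\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\text{block}&y_n&\eta_n\\\hline
Z(t)&(n+d)(Z_n(t)-v(t))&D_n(t)X_n(t)-v(t)\\
N\text{, stratified}&(N_{t,n}-w(N_{t,n})v(t))/\mu(t)&\ind_{\{T_n=t\}}(\bar X_n-v(t))/\mu(t)\\
N\text{, adjusted}&N_n-nx_0&\bar X_n-x_0\\
\theta_c&N_{c,n}(\hat\theta_{c,n}-\theta_c)/q_c&I_{c,n}(\Delta M_{c,n}+h_{c,n})/q_c
\end{array}
\]
By the limits just proved,
\begin{equation}\label{eq:scale}
y_n=n(I+o(1))(W_n-W)\quad\text{a.s.}
\end{equation}
By Slutsky's theorem, it suffices to check the hypotheses of Lemma~\ref{lem:clt} with $B=I-A$. By~\eqref{eq:urn} and~\eqref{eq:est}, for $n>n_0+1$ the only nonzero blocks of $y_n-y_{n-1}-\eta_n$ are $I_{c,n}R_{c,n}/q_c$. So (i) follows from (A6)(iv).

\emph{Drift.} The conditional means of the four entries of $\eta_n$, given $\F_{n-1}$, are
\begin{gather*}
(H(t)-v(t)\one^\top)(Z_{n-1}(t)-v(t)),\qquad
\frac{\mu_{n-1}(t)}{\mu(t)}(Z_{n-1}(t)-v(t)),\\
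\sum_sf_{\mu,s}\Bigl(\frac{N_{n-1}}{n-1},\hat\theta_{n-1}\Bigr)Z_{n-1}(s)-x_0,\qquad
\frac{\E[I_{c,n}\mid\F_{n-1}]}{q_c}\,h_{c,n}.
\end{gather*}
The scalar factors in the second and fourth expressions tend to one. Differentiability of $f_{\mu,s}$ and $f_c$ therefore gives
\[
\E[\eta_n\mid\F_{n-1}]=(I-A)(W_{n-1}-W)+o(|W_{n-1}-W|),
\]
which is (ii) by~\eqref{eq:scale}.

In the order $(Z,\theta,N)$ the matrix $B$ is block triangular. Its diagonal blocks are $H(t)-v(t)\one^\top$, $I-\Df f_c(\theta_c)$, and either $0$ or $\Df F(x_0)$. The first of these annihilates $v(t)$ and agrees with $H(t)$ on the invariant hyperplane $\{w=0\}$, where $1$ is not an eigenvalue by~\eqref{eq:contr}. By (A5), (A6)(i) and, in the adjusted case, (A7b), all eigenvalues of $B$ have real part less than $1/2$.

\emph{Covariance.} The moment bound in (iii) follows from (A6)(ii), since $h_{c,n}$ is $\F_{n-1}$-measurable and tends to zero. Given that bound, $\Gamma_n\to\Cov(\eta)$ will follow once we know that the law of $\eta_n$ given $\F_{n-1}$ converges weakly, a.s., to the law of $\eta$.

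By~\eqref{eq:cell} we may condition further on $T_n=s$ and $\bar X_n=e_j$. Then $X_n(t)$ is given by~\eqref{eq:g} with $Z_{n-1}$ in place of $v$, so it tends to $g(t,s,e_j)$. The pair $(\bar\xi_n,\Delta M_{c,n})$ converges in law by (A6)(iii). Finally, $(D_n(t))_t$ is a fixed bounded measurable function of $\bar\xi_n$, and $\bar\xi_n$ has law $\pi_s^j$ for every $n$. By Lusin's theorem this function equals a continuous one outside a set of arbitrarily small $\pi_s^j$-measure. Hence $((D_n(t))_t,\Delta M_{c,n})$ also converges in law, to $((D(t))_t,\Delta M)$. This proves (iii), and both theorems follow.
\end{proof}

\end{document}
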